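# A dichotomy for the constant capacity lot-sizing problem: almost linear time or as hard as finding a triangle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-item lot-sizing problem with a constant capacity, no backlogging, and non-negative setup costs, linear production costs and linear holding costs. The classification of Bitran and Yanasse (1982) has 125 classes with a constant capacity. We show that 107 of them can be solved in $T^{1+o(1)}$ time, where $T$ is the number of periods. The other 18 are at least as hard as finding a minimum weight triangle in a graph with $\Theta(T)$ edges.

The first group includes Wagner–Whitin costs with arbitrary setup costs, for which the best published bound is $O(T^2\log T)$. It also includes constant or non-decreasing setup costs with arbitrary unit costs, for which the best published bound is $O(T^3)$. More generally, our geometric algorithm takes $kT^{1+o(1)}$ time if the unit costs, with holding costs included, split into $k$ monotone subsequences. Under the combinatorial Boolean matrix multiplication hypothesis, no combinatorial algorithm improves on this by a polynomial factor.

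*Keywords:* Capacitated lot-sizing; Dynamic programming; Lower envelopes; Fine-grained complexity

## 1 Introduction

In the capacitated lot-sizing problem (CLSP), known demands for one item must be met on time over $T$ periods. Each period has a production capacity, a setup cost, a unit production cost and a unit holding cost, and a cheapest production plan is sought. Without capacities the problem can be solved in $O(T\log T)$ time (Federgruen and Tzur (1991), Wagelmans et al. (1992), Aggarwal and Park (1993)). With general capacities it is NP-hard (Florian et al. (1980)). We ask when a *constant* capacity makes the problem substantially harder than the uncapacitated one.

We use the notation $\alpha/\beta/\gamma/\delta$ of Bitran and Yanasse (1982). The four fields describe setup costs, holding costs, production costs and capacities. Each is Z (zero), C (constant), NI (non-increasing), ND (non-decreasing) or G (general).

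Florian and Klein (1971) solved G/G/G/C in $O(T^4)$ time, and Van Hoesel and Wagelmans (1996) in $O(T^3)$ time. Both allow concave production costs. To our knowledge no better bound has been published for linear costs, and the recent framework of Mehiri et al. (2026) also gives $O(T^3)$. Van Vyve (2007) obtained $O(T^2\log T)$ for Wagner–Whitin costs, which cover G/G/NI/C.

For NI/G/NI/ND, Chung and Lin (1988) gave an $O(T^2)$ algorithm. Van den Heuvel and Wagelmans (2003), building on Chen et al. (1994), solved that class with a geometric algorithm that copies line segments from one part of a cost function to another. It behaves linearly in their tests, although they construct a constant capacity instance on which it copies quadratically many segments. Their work is our starting point. We copy whole curves in one operation, and we determine for which cost patterns this leads to almost linear time.

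Define the *effective unit cost* of a period as its unit production cost plus all unit holding costs from that period on. Let $k$ be the least number of (weakly) monotone subsequences into which the effective unit costs can be partitioned. For a constant capacity we prove the following.

1. Every instance can be solved in $kT\,2^{O(\sqrt{\log T})}$ time. Wagner–Whitin costs have $k=1$, and $k\le 2\sqrt T$ always holds.
2. ND/G/G/C can be solved in $T\,2^{O(\sqrt{\log T})}$ time, whatever the value of $k$.
3. Finding the minimum weight of a triangle in a graph with $m$ edges reduces to NI/Z/G/C, and to NI/C/ND/C, with $O(m)$ periods.

Together these results classify all constant capacity classes (theorem 11). Unless triangles can be detected in $m^{1+o(1)}$ time, they identify exactly the classes that can be solved in almost linear time. We know of no earlier evidence that G/G/G/C needs more than $T^{1+o(1)}$ time.

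Several tools are borrowed. The decomposition into subplans is due to Florian and Klein (1971), and Aggarwal and Park (1993) also use divide and conquer over the horizon. Our proximity result is in the spirit of Cook et al. (1986), but its bound does not depend on the dimension. The way we compress time resembles the offline technique of Eppstein (1994). Our operation on curves is a persistent version (Driscoll et al. (1989)) of the hull merging of Overmars and Van Leeuwen (1981).

Section 2 describes the model and shows that some optimal plan stays close to the linear relaxation. Section 3 contains the hard instances. Section 4 presents the algorithm and the classification, and section 5 concludes.

## 2 Structure of the G/G/G/C problem

### 2.1 Problem description

We use the following notation, in which all data are non-negative:

$$
\begin{aligned}
c&=\text{capacity of each period}\\
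d_t,\ D_t&=\text{demand in period } t \text{ and in periods } 1,\dots,t\\
x_t,\ X_t&=\text{production in period } t \text{ and in periods } 1,\dots,t\\
K_t,\ p_t,\ h_t&=\text{setup, unit production and unit holding cost in period } t\\
q_t&=p_t+h_t+\dots+h_T,\ \text{the effective unit cost.}
\end{aligned}
$$

Time $t$ is the end of period $t$, and $X_0=D_0=0$. Up to the constant $\sum_t h_tD_t$, the problem is

$$
\text{(P)}\qquad \min\ \sum_{t=1}^T \big(K_t\delta(x_t)+q_tx_t\big)\quad\text{s.t.}\quad X_t\ge D_t,\quad 0\le x_t\le c\quad(1\le t\le T),\quad X_T=D_T,
$$

where $\delta(0)=0$ and $\delta(x)=1$ for $x>0$. We assume that (P) is feasible. Running times count arithmetic operations and comparisons. Except in section 3, we scale quantities so that $c=1$, and we write $a_t=K_t+q_t$ for the cost of a full lot.

Time $t$ is a *regeneration point* of a plan if $X_t=D_t$. The periods in $(u,v]$, for consecutive regeneration points $u$ and $v$, form a *subplan*. Period $t$ is *fractional* if $0<x_t<1$. As far as the demand constraints are concerned, production can always be moved to an earlier period. A small amount can also be moved to a later period of the same subplan.

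### 2.2 Proximity to the linear relaxation

The linear relaxation minimizes $\sum_t a_tx_t$ under the constraints of (P). To solve it, serve the demands in chronological order, each from the cheapest periods that are not later and still have spare capacity. Break ties in favor of earlier periods. This is the successive shortest path method, and with a heap it takes $O(T\log T)$ time. Let $y$ be the resulting plan and $Y$ its cumulative production.

We write $s\prec t$ if $q_s<q_t$, or if $q_s=q_t$ and $s<t$.

**Proposition 1** *Problem (P) has an optimal plan $x$ with the following properties.*

*(a) If $t$ is fractional and $s\neq t$ is a period of the same subplan with $x_s>0$, then $s\prec t$. In particular, each subplan has at most one fractional period.*

*(b) $|X_t-Y_t|<2$ for all $t$.*

*(c) If the setup costs are non-decreasing, $x_t>0$, $s<t$ and $s\prec t$, then $x_s=1$.*

**Proof** Replace $q_t$ by $q_t+\varepsilon t$ for a small $\varepsilon>0$. Then the $q_t$ are distinct and ordered by $\prec$, the $a_t$ are distinct, and $y$ is still optimal for the relaxation. The objective of (P) is concave, so the perturbed problem has an optimal vertex $x$. As there are finitely many vertices, $x$ is also optimal for the original costs if $\varepsilon$ is small enough. We now work with the perturbed costs.

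If (a) fails, moving a small amount from $s$ to $t$ improves $x$. The same argument shows that each subplan of $y$ has at most one fractional period.

Suppose (c) fails. If $0<x_s<1$, move a small amount from $t$ to $s$. If $x_s=0$, move all of $x_t$ and use $K_s\le K_t$. Both moves improve $x$.

For (b), let $Z=X-Y$. Then $Z_0=Z_T=0$, and $Z$ changes by at most 1 per period.

Suppose $Z_e\ge2$. Choose $i\le e<j$ such that $Z_\tau\ge1$ for $i\le\tau<j$, while $Z_{i-1}<1$ and $Z_j<1$. Periods $i,\dots,j$ lie in one subplan of $x$, so at most one of them is fractional in $x$. At least two periods in $[i,e]$ have $x_\tau>y_\tau$, and at least two in $(e,j]$ have $x_\tau<y_\tau$. Hence there are $s\in[i,e]$ and $t\in(e,j]$ with $x_s=1>y_s$ and $x_t=0<y_t$. In $y$ a small amount can be moved from $t$ to $s$, so $a_s>a_t$. In $x$ the full lot can be moved from $s$ to $t$, because $X_\tau\ge D_\tau+1$ for $s\le\tau<t$. This improves $x$, a contradiction.

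Suppose $Z_e\le-2$. Choose $i\le e<j$ such that $Z_\tau<0$ for $i\le\tau<j$, while $Z_{i-1}\ge0$ and $Z_j\ge0$. Now periods $i,\dots,j$ lie in one subplan of $y$, so at most one of them is fractional in $y$. Therefore the sets

$$R=\{s\in[i,e]:y_s=1\},\qquad R'=\{t\in(e,j]:y_t=0<x_t\}$$

satisfy $\sum_{s\in R}(1-x_s)\ge1$ and $\sum_{t\in R'}x_t\ge1$. By the optimality of $y$, we have $a_s<a_t$ for all $s\in R$ and $t\in R'$.

In $x$ we move one unit in total from $R'$ to $R$, which keeps the plan feasible. If some $s\in R$ has $x_s=0$, we put the whole unit there. Otherwise we spread it over $R$ without a new setup. Either way it costs at most $\max_{s\in R}a_s$. To remove the unit, we first empty the period $t\in R'$ with the smallest $q_t$, and take the rest from other periods of $R'$. This saves at least $K_t+q_t=a_t$. So $x$ is improved, again a contradiction. $\square$

## 3 A NI/Z/G/C problem that finds a minimum weight triangle

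In this section $c$ is an integer and holding costs are zero. Period 1 has demand 1, unit cost $P$ and setup cost $B_0$. It is followed by *stations* $1,\dots,N$, each consisting of two periods. Station $g$ is either a *toll* $(\theta,w)$ with $1\le\theta<c$ and $w\ge0$, or a *market* $(\pi,\kappa)$ with $0\le\kappa\le\pi c$. All parameters are integers, and the last station is a toll.

| Station | Period | Demand | Setup cost | Unit cost |
|---|---|---|---|---|
| toll | first | $\theta$ | $B_g+w$ | 0 |
| | second | $c-\theta$ | $B_g$ | 0 |
| market | first | 0 | $B_g+\pi c-\kappa$ | 0 |
| | second | $c$ | $B_g$ | $\pi$ |

Here $B_g=(N+1-g)\Omega$, where $\Omega=1+P+\sum_{\text{tolls}}w+\sum_{\text{markets}}\pi c$. So the setup costs are non-increasing.

We define a *journey* as follows, with all quantities integral. A traveller buys a stock $\rho\in[0,c-1]$ at cost $P\rho$ and visits the stations in order. At a toll he pays $w$ if his stock on arrival is below $\theta$, and he may then discard stock. At a market he either discards any amount, possibly none, or *uses* the market by selling $z$ units at net cost $\kappa-\pi z$.

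**Lemma 2** *The optimal value of this instance equals the minimum cost of a journey plus a constant that can be computed in $O(N)$ time.*

**Proof** Let a plan have $n_g$ setups in station $g$. The demand up to the end of that station is $gc+1$, so $n_1+\dots+n_g\ge g$. Moreover,

$$\sum_g B_gn_g=\Omega\sum_g(n_1+\dots+n_g).$$

This sum is smallest when all $n_g=1$, and otherwise it is larger by at least $\Omega$. The plan that produces 1 in period 1 and $c$ in the first period of each station pays less than $\Omega$ on top of $B_0+\dots+B_N$. So every optimal plan has all $n_g=1$. For fixed setups the problem is a network flow problem, so some optimal plan is integral.

In such a plan the stock after period 1 is at most $c-1$. Producing $c-z$ in a station lowers the stock by $z$, where $z$ may be any amount between zero and the stock on arrival. At a toll, production can wait for the cheaper second period if and only if that stock is at least $\theta$. At a market, producing in the second period instead of the first costs $\kappa-\pi z$ more. Any remaining stock can be discarded at the last toll. These are the rules of a journey. $\square$

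Now take a tripartite graph with $m$ edges and parts $V_1,V_2,V_3$ of size at most $n$, where $n\ge3$. Label the vertices of each part by distinct integers in $(3n,4n]$. For $i\in V_1$, $j\in V_2$ and $l\in V_3$, the edges have integer weights $w^1_{ij},w^2_{jl},w^3_{il}\in[0,W)$.

The idea is that the purchase selects an edge $il$ and the market selects an edge $jl'$. A quadratic penalty forces $l=l'$, and the tolls after the sale test whether $ij$ is an edge. Put

$$
\begin{gathered}
M=3W,\qquad c=25n^2,\qquad \theta_i=5ni,\qquad \Phi=4nM,\qquad R=8nMc,\\
\Gamma=R+\Phi+M,\qquad z_0=|V_1|(\Phi+\Gamma)+\Phi,\qquad P=z_0+M+R+16n^2M.
\end{gathered}
$$

Let $U_i(j)=M(4n-j')+w^1_{ij'}$, where $j'$ is the largest neighbor of $i$ in $V_2$ with $j'\le j$. If there is no such neighbor, let $U_i(j)=\Phi$. Then $U_i$ is non-negative and non-increasing on $[3n,4n]$. For $j\in V_2$,

$$Mj+U_i(j)=\Phi+w^1_{ij}\ \text{ if } ij \text{ is an edge},\qquad Mj+U_i(j)\ge\Phi+M\ \text{ otherwise}.\tag{1}$$

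The stations come in three phases.

*Phase 1.* Let $\rho_0=0$, and let $\rho_1<\rho_2<\cdots$ be the numbers $\theta_i+l$ for the edges $il$. Define $F(0)=P$ and

$$F(\theta_i+l)=Ml^2+w^3_{il}+(\Phi+\Gamma)\,|\{i'\in V_1:i'\le i\}|.$$

For each $h\ge1$ there is a toll with threshold $\rho_h$ and charge $P(\rho_h-\rho_{h-1})+F(\rho_{h-1})-F(\rho_h)$. The charge is non-negative because $0\le F\le P$.

*Phase 2.* There is one round for each $j\in V_2$, in increasing order. Round $j$ starts with a toll $(\theta_i+1,\ U_i(j-1)-U_i(j))$ for each edge $ij$. It ends with a market $(2Ml,\ Ml^2+Mj+w^2_{jl})$ for each edge $jl$.

*Phase 3.* For each $i\in V_1$ there are two tolls, $(\theta_i+1,\ U_i(4n))$ and $(\theta_i,\Gamma)$.

All thresholds are below $c$, and all markets have $\kappa\le Mc\le\pi c$. The total revenue $\sum\pi z$ of a journey is at most $R$. The tolls of phases 2 and 3 with threshold $\theta_i+1$ charge $\Phi$ in total, and those after round $j$ charge $U_i(j)$.

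**Theorem 3** *From the graph we can construct, in $O(m+n)$ time, a NI/Z/G/C instance whose optimal value determines whether there is a triangle and, if so, the minimum weight of one. It has $T=O(m+n)$, $k\le|V_3|+1$, and integer data bounded by a polynomial in $n$ and $W$. The same holds for NI/C/ND/C.*

**Proof** Suppose the traveller buys $\rho$, and let $\rho_h$ be the largest of $\rho_0,\rho_1,\dots$ that does not exceed $\rho$. By telescoping, the purchase and phase 1 cost at least a fixed constant plus

$$F(\rho_h)+P(\rho-\rho_h),$$

with equality if he discards nothing. We omit the constant from now on.

For a triangle $ijl$, let the traveller buy $\theta_i+l$ and sell $l$ units at market $jl$. In phases 2 and 3 he pays tolls of $\Phi+\Gamma$ for each $i'>i$, tolls of $U_i(j)$ for $i$, and no others. By (1) his cost is $z_0+w^1_{ij}+w^2_{jl}+w^3_{il}$, which is below $z_0+M$.

Conversely, consider a journey of cost below $z_0+M$. Its purchase must be $\theta_i+l$ for some edge $il$, since otherwise its cost is at least $P-R\ge z_0+M$. The traveller then pays $\Phi+\Gamma$ for each $i'>i$. It follows that

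$$Ml^2+w^3_{il}+(\text{net cost at markets})+(\text{tolls for } i \text{ in phases 2 and 3})<(4n+1)M.\tag{2}$$

Since $\Gamma-R=(4n+1)M$, he does not pay the toll $(\theta_i,\Gamma)$. So he sells at most $l$ units. The left side of (2) is at least

- $Ml^2>9n^2M$ if he uses no market;
- $M(l^2-8nl+18n^2)\ge2n^2M$ if he uses two or more markets;
- $M((l-l')^2+2l'+j)>9nM$ if he uses one market $jl'$ and sells at most $l-1$ units.

As $n\ge3$, each case contradicts (2). Hence he sells exactly $l$ units at one market $jl'$, after which his stock is at most $\theta_i$. The left side of (2) is then at least

$$M(l-l')^2+Mj+U_i(j)+w^2_{jl'}+w^3_{il}.$$

By (1) and (2), $l=l'$ and $ij$ is an edge. So $ijl$ is a triangle, and the journey costs at least $z_0$ plus its weight. Lemma 2 now gives the claim on the optimal value.

There are $m+2|V_1|$ stations, and they can be ordered by radix sort. Period 1 and the periods with unit cost zero form one monotone subsequence. The remaining unit costs take at most $|V_3|$ values.

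Finally, all unit costs $q_t$ lie in $[0,P]$. Use instead holding costs $h_t=P$ and production costs $p_t=q_t+Pt$, which are non-decreasing. This raises every effective unit cost by $P(T+1)$, so it gives an equivalent NI/C/ND/C instance. $\square$

**Corollary 4** *Consider either of the classes NI/Z/G/C and NI/C/ND/C.*

*(a) An $O(T^\lambda)$ algorithm for the class, with $\lambda\ge1$, gives an $O(m^\lambda)$ algorithm for the minimum weight of a triangle in a graph with $m$ edges and integer weights.*

*(b) Let $0<\varepsilon\le\eta\le\frac12$. An $O(T^{1+\eta-\varepsilon})$ algorithm for the instances with $k\le T^\eta$ gives an $O(n^{3-2\varepsilon})$ algorithm for the same problem in graphs with $n$ vertices.*

**Proof** Delete isolated vertices, shift the weights so that they are non-negative, and let $V_1,V_2,V_3$ be copies of the vertex set. Then (a) follows from theorem 3. For (b), split $V_3$ into $O(n^{1-2\eta})$ groups of at most $n^{2\eta}-1$ vertices, and build one instance per group. Add free tolls so that $n^2\le T=O(n^2)$. Each instance has $k\le T^\eta$ and is solved in $O(n^{2+2\eta-2\varepsilon})$ time. $\square$

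Even detecting a triangle is conjectured to be impossible in $m^{1+o(1)}$ time (Abboud and Vassilevska Williams (2014)). The algorithm of Alon et al. (1997) would only reach exponent $4/3$ with optimal matrix multiplication.

The combinatorial Boolean matrix multiplication hypothesis is equivalent to the statement that no combinatorial algorithm detects triangles in $O(n^{3-\varepsilon})$ time (Vassilevska Williams and Williams (2018); see Cui et al. (2026) for a recent upper bound). As usual, "combinatorial" is an informal term that excludes fast algebraic matrix multiplication. Under this hypothesis, part (b) shows that no combinatorial algorithm improves the bound $kT$ by a polynomial factor.

We do not claim this for unrestricted algorithms. For polynomially bounded integer weights, minimum weight triangles can now be found in truly subcubic time (Alman and Vassilevska Williams (2026)).

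## 4 A $kT^{1+o(1)}$ algorithm to solve the G/G/G/C problem

### 4.1 The algorithm

Let $c=1$ again. We split cumulative production into an integer *level* and a fractional *residue*. Put $r_\tau=D_\tau-\lfloor D_\tau\rfloor$ and

$$\Lambda_\tau=\{\ell\in\mathbb Z:\ |\ell-\lfloor Y_\tau\rfloor|\le2,\ \ell\ge\lfloor D_\tau\rfloor\}.$$

The integer parts are found in one scan, since $D$ and $Y$ are non-decreasing and at most $T$. Each $\Lambda_\tau$ has at most five elements, and the plan of proposition 1 has $\lfloor X_\tau\rfloor\in\Lambda_\tau$.

A *path* $\pi$ from $(s,\ell_s)$ to $(e,\ell_e)$ is a sequence of levels $\ell_\tau\in\Lambda_\tau$, $s\le\tau\le e$, whose *steps* $\ell_\tau-\ell_{\tau-1}$ are 0 or 1. Its cost is $a(\pi)=\sum_{s<\tau\le e} a_\tau(\ell_\tau-\ell_{\tau-1})$. It is *$r$-feasible at $\tau$* if $\ell_\tau+r\ge D_\tau$, and *$r$-feasible* if this holds at all its times. For $r\in[0,1)$, the condition says that $\ell_\tau>\lfloor D_\tau\rfloor$ or $r\ge r_\tau$. We abbreviate $(\tau,\lfloor D_\tau\rfloor)$ to $\langle\tau\rangle$.

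A *leg* from $u$ to $v$ is a partial plan that leads from $X_u=D_u$ to $X_v=D_v$, has at most one fractional period, and satisfies $X_\tau\ge D_\tau$ and $\lfloor X_\tau\rfloor\in\Lambda_\tau$ throughout. Every subplan of the plan of proposition 1 is a leg.

If $r_u=r_v$, legs have no fractional period, and they correspond to the $r_u$-feasible paths from $\langle u\rangle$ to $\langle v\rangle$. Otherwise, let $\sigma=1$ if $r_u>r_v$ and $\sigma=0$ if $r_u<r_v$. The legs with fractional period $t$ then correspond to the paths $\pi$ from $\langle u\rangle$ to $\langle v\rangle$ that have step $\sigma$ at $t$, are $r_u$-feasible before $t$, and are $r_v$-feasible from $t$ on. Such a leg has $x_t=\sigma+r_v-r_u$ and cost

$$a(\pi)+(1-\sigma)K_t+q_t(r_v-r_u).\tag{3}$$

Call a set of periods a *chain* if $q$ is monotone on it. The main subroutine solves the following problem.

**Crossing problem.** We are given times $lo\le mid<hi$, values $f(u)$ for $u\in[lo,mid]$, and a chain $\Theta\subseteq(lo,hi]$. For every $v\in(mid,hi]$, minimize $f(u)$ plus the cost of a leg from $u$ to $v$. The minimum is over $u\in[lo,mid]$ and over legs whose fractional period, if any, lies in $\Theta$.

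The outer algorithm starts with $f(0)=0$ and $f(v)=\infty$ for $v>0$, and processes $[0,T]$. To process $[lo,hi]$ with $lo<hi$, it takes the midpoint $mid$ and processes $[lo,mid]$. It then partitions $(lo,hi]$ into chains, solves the crossing problem for each, and lowers the values $f(v)$ accordingly. Finally it processes $[mid+1,hi]$.

Every finite $f(v)$ is the cost of a feasible plan for periods $1,\dots,v$. For each subplan $(u,v]$ of the plan of proposition 1, exactly one call has $lo\le u\le mid<v\le hi$. When its crossing problems are solved, $f(u)$ is final. By induction over these subplans, $f(T)$ is the optimal value.

**The residue tree.** Fix a crossing problem, and let

$$n=hi-lo+1,\qquad g=\lceil\sqrt{\log_2n}\,\rceil,\qquad b=2^g.$$

Build a tree whose leaves are the distinct residues $r_{lo},\dots,r_{hi}$ in increasing order. All leaves have depth $g$, and each node has at most $b$ children. We identify a node $I$ with the set of its leaves.

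The *marks* of $I$ are $lo$, $hi$ and all times $\tau\in[lo,hi]$ with $r_\tau\in I$. An *epoch* of $I$ is an interval $J=[s,e]$ between consecutive marks, and we write $\Theta_J=\Theta\cap(s,e]$. The nodes of one depth have at most $2n$ epochs in total. Each epoch of a child is a union of epochs of its parent.

We say *$I$-feasible* for $(\max I)$-feasible. Since $I$ consists of consecutive residues, the following holds for every $r\in I$:

$$r\text{-feasibility at }\tau\text{ implies }I\text{-feasibility at }\tau,\text{ and the converse holds if }\tau\text{ is not a mark of }I.\tag{4}$$

So inside an epoch, all residues of $I$ face the same constraints. Let $A_I(s,e)[\ell,\ell']$ be the minimum cost of an $I$-feasible path from $(s,\ell)$ to $(e,\ell')$. Here and below, an empty minimum is $\infty$.

**Three concave functions.** We treat $\sigma=0$ and $\sigma=1$ separately. The *source side* of $I$ consists of the residues below $\min I$ if $\sigma=0$, and of those above $\max I$ if $\sigma=1$. The index $u$ always lies in $[lo,mid]$.

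The first function describes the start of a leg. For any time $s$, let

$$S^\ell_{I,s}(p)=\min\{f(u)+a(\pi)-p\,r_u\}.$$

The minimum is over $u\le s$ with $r_u\in I$, and over $r_u$-feasible paths $\pi$ from $\langle u\rangle$ to $(s,\ell)$. Each linear piece has the form $\varphi-p\,r_u$, and we store it as a pair $(u,\varphi)$.

The second function describes the epoch $J=[s,e]$ that contains the fractional period:

$$H^{\ell\ell'}_{I,J}(z)=\min\{a(\pi)+(1-\sigma)K_t+q_tz\}.$$

The minimum is over $t\in\Theta_J$, and over $I$-feasible paths $\pi$ from $(s,\ell)$ to $(e,\ell')$ with step $\sigma$ at $t$.

The third function describes partial legs whose residue enters $I$ during $J$:

$$E^\ell_{I,J}(r)=\min\{f(u)+a(\pi)+(1-\sigma)K_t+q_t(r-r_u)\}.$$

The minimum is over $t\in\Theta_J$, over $u<t$ with $r_u$ on the source side of $I$, and over paths $\pi$ from $\langle u\rangle$ to $(e,\ell)$. These paths must have step $\sigma$ at $t$, be $r_u$-feasible before $t$, and be $I$-feasible from $t$ on.

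We need only a small part of each function $S$. Extend $(q_t)_{t\in\Theta}$ to a monotone sequence $\tilde q$ on $(lo,hi]$. For an epoch $J=[s,e]$, let $Q_J$ be the smallest interval that contains $\tilde q_t$ for all $t\in(s,e]$. If $J$ is cut into smaller epochs, their intervals lie in $Q_J$ and have disjoint interiors. For an epoch $J=[s,e]$ of $I$, we compute $S^\ell_{I,s}$, and $S^\ell_{I',s}$ for the children $I'$ of $I$, *only on $Q_J$*.

For a child $I'$, let $\mathcal L^\ell_{I',J}$ be the set of pieces on $Q_J$ of the functions $S^\ell_{I'',s}$, where $I''$ runs over the siblings on the source side of $I'$. Define

$$N^\mu_{I',J}(r)=\min_\ell\ \min_{(u,\varphi)\in\mathcal L^\ell_{I',J}}\big\{\varphi+H^{\ell\mu}_{I,J}(r-r_u)\big\}.\tag{5}$$

**Lemma 5** *Let $I'$ be a child of $I$. Let the marks of $I$ cut an epoch $J'=[s_0,s_j]$ of $I'$ into the epochs $J_i=[s_{i-1},s_i]$, $i=1,\dots,j$. Then*

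$$S^\ell_{I',s_i}=\min_\mu\big\{S^\mu_{I',s_0}+A_{I'}(s_0,s_i)[\mu,\ell]\big\}\quad(0\le i<j),\tag{6}$$

$$H^{\ell\ell'}_{I',J'}=\min_{i,\mu,\mu'}\big\{A_{I'}(s_0,s_{i-1})[\ell,\mu]+H^{\mu\mu'}_{I,J_i}+A_{I'}(s_i,s_j)[\mu',\ell']\big\},\tag{7}$$

$$E^\ell_{I',J'}=\min_{i,\mu}\big\{\min(E^\mu_{I,J_i},N^\mu_{I',J_i})+A_{I'}(s_i,s_j)[\mu,\ell]\big\}.\tag{8}$$

*Moreover, $S^\ell_{I,s}$ is the minimum of $S^\ell_{I',s}$ over the children $I'$ of $I$.*

**Proof** The last claim follows from the definition. For (6), there is no mark of $I'$ in $(s_0,s_i]$. So every relevant path starts at some $u\le s_0$. Cut it at $s_0$ and apply (4).

For (7), let $t\in\Theta_{J_i}$ and cut the path at $s_{i-1}$ and $s_i$. By (4), the middle part is $I'$-feasible if and only if it is $I$-feasible and is $I'$-feasible at its two ends. The two terms $A_{I'}$ enforce the conditions at the ends.

For (8), let $t\in\Theta_{J_i}$ and cut the path at $s_i$. No time in $[t,s_i)$ is a mark of $I$, so $I$-feasibility and $I'$-feasibility agree at these times. The term $A_{I'}$ enforces $I'$-feasibility from $s_i$ on. The residue $r_u$ lies either on the source side of $I$, or in a sibling $I''$ on the source side of $I'$. The first case gives exactly the term $E^\mu_{I,J_i}$.

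In the second case $u$ is a mark of $I$, so $u\le s_{i-1}$. Cut the path at $s_{i-1}$ as well, say at level $\lambda$. By (4), the possible middle parts are exactly those in the definition of $H^{\lambda\mu}_{I,J_i}$, whatever $u$ is. For fixed $t$ and $\lambda$, the best choice of $u$ and of the first part minimizes $\varphi-q_tr_u$, where $\varphi$ is $f(u)$ plus the cost of the first part. This minimum is $S^\lambda_{I'',s_{i-1}}(q_t)$. Since $q_t\in Q_{J_i}$, it is attained by a piece in $\mathcal L^\lambda_{I',J_i}$. So the second case gives exactly the term $N^\mu_{I',J_i}$. $\square$

It remains to treat the root and the leaves. At the root, all times are marks and $E=\infty$. For the epoch $[t-1,t]$ we have $H^{\ell\ell'}(z)=K_t+q_t(\sigma+z)$ if $t\in\Theta$ and $\ell'-\ell=\sigma$, and $H^{\ell\ell'}=\infty$ otherwise.

At a leaf $I=\{r\}$, $I$-feasibility is $r$-feasibility, and $S^\ell_{I,s}(p)=\varphi^\ell_s-pr$ is a single line. Let $f^\ell_s=f(s)$ if $s\le mid$, $r_s=r$ and $(s,\ell)=\langle s\rangle$, and let $f^\ell_s=\infty$ otherwise. Start with $\varphi^\ell_{lo}=f^\ell_{lo}$ and $\psi^\ell_{lo}=\infty$. For the successive epochs $J=[s,e]$ of the leaf, compute

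$$\varphi^\ell_e=\min\Big\{f^\ell_e,\ \min_\mu\big(\varphi^\mu_s+A_I(s,e)[\mu,\ell]\big)\Big\},\tag{9}$$

$$\psi^\ell_e=\min\Big\{E^\ell_{I,J}(r),\ \min_\mu\big(\psi^\mu_s+A_I(s,e)[\mu,\ell]\big)\Big\}.\tag{10}$$

Let $v>mid$, $r_v=r$ and $\ell=\lfloor D_v\rfloor$. Then $\varphi^\ell_v$ is the best value over legs to $v$ without a fractional period. By (3), $\psi^\ell_v$ is the best value over legs to $v$ with a fractional period in $\Theta$ and the given $\sigma$. If $\ell\notin\Lambda_v$, no leg ends at $v$. So we solve the crossing problem by computing $S$ from the leaves upwards, and then $H$ and $E$ from the root downwards.

### 4.2 Numerical example

To illustrate epochs, let $lo=0$, $hi=T=6$ and

$$D=(0.3,\,0.8,\,1.6,\,2.1,\,3,\,3.5),\quad K=(0,0,0,0,3,9),\quad q=(60,50,40,30,20,10).$$

Here $Y=D$, and all periods form one chain. The node $I=\{0.3,0.5\}$ has marks 0, 1 and 6. Inside the epoch $J=[1,6]$, both of its residues require $\ell_2\ge1$, $\ell_3\ge2$, $\ell_4\ge2$ and $\ell_5\ge3$. So an $I$-feasible path from $(1,0)$ to $(6,3)$ has full lots in periods 2 and 3 and in one of periods 4 and 5. For $\sigma=0$, the fractional periods $t=4,5,6$ give

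$$H^{03}_{I,J}(z)=\min\{113+30z,\ 123+20z,\ 122+10z\}.$$

At $z=r_6-r_1=0.2$ the value is 119. This is the cost of the leg $(x_2,\dots,x_6)=(1,1,0.2,1,0)$.

### 4.3 Time complexity of the algorithm

At each depth there are at most $2bn$ pairs formed by a node and an epoch of its parent. This already bounds the work for the matrices $A$, which have size at most $5\times5$. They are immediate for the epochs of the root. In the setting of lemma 5, $A_{I'}(s_{i-1},s_i)$ arises from $A_I(s_{i-1},s_i)$ by forbidding the end levels that are not $I'$-feasible. Prefix and suffix $(\min,+)$ products give the other matrices in (6)–(10). The total time is $O(gbn)$.

The next two lemmas deal with the functions. Both rely on $\Theta$ being a chain.

**Lemma 6** *At each depth, the required parts of the functions $S$ have $O(5^gbn)$ pieces in total. They can all be computed in $O(g5^gbn\log n)$ time.*

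**Proof** Let $\Sigma_d$ count the pieces of $S^\ell_{I,s}$ on $Q_J$, over all nodes $I$ of depth $d$, their epochs $J=[s,e]$ and all levels $\ell$. Then $\Sigma_g\le10n$.

In (6) we restrict $S^\mu_{I',s_0}$ from $Q_{J'}$ to $Q_{J_1},\dots,Q_{J_j}$. Each breakpoint lies in the interior of at most one of these intervals, so this adds at most $j$ pieces. Each resulting piece is used for at most five levels $\ell$.

A minimum of concave piecewise linear functions on a common interval is the lower envelope of the lines through their pieces. So taking minima does not increase the number of pieces, and by sorting it costs $O(\log n)$ time per piece. Hence $5(\Sigma_{d+1}+10bn)$ bounds both $\Sigma_d$ and the number of pieces produced by (6). The lemma follows by induction. $\square$

The functions $H$ and $E$ may have too many pieces to list. We represent each as the minimum of a few *curves*. A curve for an epoch $J$ is a concave piecewise linear function on $\mathbb R$ with slopes in $\{q_t:t\in\Theta_J\}$, or the constant $\infty$. Infinite curves are skipped in all operations.

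By proposition 12 in the appendix, a curve can be translated in $O(1)$ time and evaluated in $O(\log n)$ time. Two curves whose difference is monotone can be *spliced* into their minimum in $O(\log^2n)$ time. These operations leave their operands intact.

Call a list of curves $\chi_1,\dots,\chi_j$ *ordered* if, possibly after reversing the list, $\chi_i-\chi_{i'}$ is non-decreasing for all $i<i'$. Then $\min(\chi_1,\dots,\chi_i)-\chi_{i+1}$ is also non-decreasing, so the minimum of the list takes $j-1$ splices. We meet two types of ordered lists.

- *Type 1:* one curve for each of the consecutive epochs $J_1,\dots,J_j$. This list is ordered because $q$ is monotone on $\Theta$.
- *Type 2:* translates $\varphi+\chi(r-r_u)$ of one curve $\chi$, sorted by $r_u$. This list is ordered because $\chi$ is concave.

**Lemma 7** *At depth $d$, each function $H$ is the minimum of $25^d$ curves, and each function $E$ is the minimum of $2\cdot25^d$ curves. All these curves can be computed in $2^{O(g)}b^2n\log^2n$ time.*

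**Proof** We use induction on $d$, padding with infinite curves where needed. The claim is clear at the root. Let $I$ have depth $d$ and let $I'$ be a child.

In (7), fix $\mu$, $\mu'$ and an index $\nu\le25^d$. Take the $\nu$-th curve of each $H^{\mu\mu'}_{I,J_i}$ and add the constants in (7). These curves form a list of type 1, which we splice into one curve for $J'$. This gives at most $25^{d+1}$ curves.

In (5), fix $\ell$ and one curve of $H^{\ell\mu}_{I,J}$. Its translates by the pieces in $\mathcal L^\ell_{I',J}$ form a list of type 2. So $N^\mu_{I',J}$ is the minimum of $5\cdot25^d$ curves for $J$.

The inner minimum in (8) therefore consists of $7\cdot25^d$ curves for $J_i$. Fixing $\mu$ and the index of the curve again gives a list of type 1. We obtain at most $35\cdot25^d\le2\cdot25^{d+1}$ curves.

At one depth, (7) and (8) need $O(25^dbn)$ splices. In (5), each piece counted in lemma 6 is used for at most $b$ siblings and $O(25^d)$ curves. This gives $O(25^d5^gb^2n)$ splices. Summing over the depths proves the lemma. $\square$

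**Theorem 8** *If the effective unit costs can be partitioned into $k$ monotone subsequences, an optimal plan for a G/G/G/C problem can be found in $kT\,2^{O(\sqrt{\log T})}$ time. The algorithm is deterministic, and neither $k$ nor the partition has to be given.*

**Proof** The leaves need $O(25^gn)$ curve evaluations. Since $b=2^g$, lemmas 6 and 7 show that a crossing problem takes $n\,2^{O(\sqrt{\log n})}$ time. By proposition 13, a call on $n$ times can find a partition into $O(k\log n)$ chains in $O(kn\log^2n)$ time. The outer recursion has depth $O(\log T)$, and the calls at one depth have total size at most $T+1$. This proves the time bound.

To recover a plan, label every piece of a curve with its period $t$ and, from (5) on, with its starting time $u$. Carry these labels through (9) and (10), and store them with $f(v)$. For given $u$, $t$ and $v$, a cheapest leg is a shortest path in a layered graph of width five, which takes $O(v-u)$ time. The same holds for a leg without a fractional period. So backtracking takes $O(T)$ time. $\square$

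### 4.4 Non-decreasing setup costs

With non-decreasing setup costs, $k$ can still be of order $\sqrt T$. However, each call needs only those periods that can be fractional in a subplan $(u,v]$ with $u\le mid<v$. We show that they lie in boundedly many chains. Define

$$\Delta_t(s,e)=|\{\tau\in(s,e]:\tau\prec t\}|-(Y_e-Y_s).$$

A period $t\in(mid,hi]$ is a *candidate* if

$$|\Delta_t(mid,e)|<4\quad\text{for all } e\in[mid,t).\tag{11}$$

A period $t\in(lo,mid]$ is a *candidate* if

$$\Delta_t(s,t-1)<4\ \text{ for all } s\in[lo,t),\qquad \Delta_t(t,e)>-4\ \text{ for all } e\in[t,mid].\tag{12}$$

**Lemma 9** *Let the setup costs be non-decreasing. If $(u,v]$ is a subplan of the plan of proposition 1 and $lo\le u\le mid<v\le hi$, then its fractional period, if any, is a candidate. The candidates can be found in $O(n\log n)$ time, and they can be partitioned into 25 chains.*

**Proof** Let $t$ be the fractional period. By proposition 1(c), every $\tau<t$ with $\tau\prec t$ has $x_\tau=1$. By proposition 1(a), every $\tau\in(u,v]$ with $t\prec\tau$ has $x_\tau=0$. By proposition 1(b), $X_e-X_s$ differs from $Y_e-Y_s$ by less than 4. These three facts give (11) if $t>mid$, and (12) if $t\le mid$.

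To find the candidates, go through the periods $t$ in the order $\prec$. Keep an array whose entry at $\tau$ is $1-y_\tau$ if $\tau\prec t$, and $-y_\tau$ otherwise. One entry changes at each step. A segment tree that stores sums and extreme prefix and suffix sums tests (11) or (12) in $O(\log n)$ time.

For the partition we use a standard fact. A sequence whose increasing subsequences have length at most $j$ splits into $j$ decreasing ones: group its terms by the length of the longest increasing subsequence that ends there. The same holds with the two directions exchanged.

Let $t_1<\dots<t_j\le mid$ be candidates with $t_1\prec\dots\prec t_j$ and $j\ge2$. The periods $t_2,\dots,t_{j-1}$ are counted by $\Delta_{t_j}$ but not by $\Delta_{t_1}$. So (12) gives

$$j-2\le\Delta_{t_j}(t_1,t_j-1)-\Delta_{t_1}(t_1,t_j-1)<8.$$

Hence $j\le9$, and nine chains cover the candidates up to $mid$.

Let $t^*$ be the last candidate after $mid$, and let $mid<t_1<\dots<t_j$ be candidates. If $t^*\prec t_1\prec\dots\prec t_j$, then (11) gives

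$$j-1\le\Delta_{t_j}(mid,t_j-1)-\Delta_{t^*}(mid,t_j-1)<8.$$

If $t_j\prec\dots\prec t_1\preceq t^*$, the same inequalities hold with the two terms $\Delta$ interchanged. So eight chains cover the candidates $t>mid$ with $t^*\prec t$, and eight more cover those with $t\preceq t^*$. $\square$

**Theorem 10** *The ND/G/G/C problem can be solved in $T\,2^{O(\sqrt{\log T})}$ time.*

**Proof** In each call, partition only the candidates into chains. Period $mid+1$ is always a candidate, so at least one crossing problem is solved, and legs without a fractional period are covered. By lemma 9, all other subplans of the plan of proposition 1 are covered too, so $f(T)$ is still optimal. Proposition 13 gives $O(\log n)$ chains per call. The time bound follows as in theorem 8. $\square$

The classification is now complete.

**Theorem 11** *A class $\alpha/\beta/\gamma/\mathrm C$ can be solved in $T\,2^{O(\sqrt{\log T})}$ time if at least one of the following holds:*

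1. *$\alpha\in\{\mathrm Z,\mathrm C,\mathrm{ND}\}$;*
2. *$\gamma\in\{\mathrm Z,\mathrm C,\mathrm{NI}\}$;*
3. *$\beta=\mathrm Z$ and $\gamma=\mathrm{ND}$.*

*Each of the other 18 classes can be solved in $T^{3/2+o(1)}$ time. An $O(T^\lambda)$ algorithm for any of them, with $\lambda\ge1$, finds the minimum weight of a triangle in a graph with $m$ edges and integer weights in $O(m^\lambda)$ time.*

**Proof** Case 1 is theorem 10. In cases 2 and 3, $q$ is non-increasing and non-decreasing, respectively, so theorem 8 applies with $k=1$.

The remaining classes have $\alpha\in\{\mathrm{NI},\mathrm G\}$. They have either $\gamma=\mathrm G$, or $\gamma=\mathrm{ND}$ and $\beta\ne\mathrm Z$. There are $2(5+4)=18$ of them, and each contains NI/Z/G/C or NI/C/ND/C. So corollary 4(a) applies. The upper bound follows from theorem 8, since $k\le2\sqrt T$ by proposition 13. $\square$

## 5 Conclusion

With a constant capacity, lot-sizing takes almost linear time if the setup costs are non-decreasing or the effective unit costs are monotone. Every other constant capacity class of Bitran and Yanasse (1982) can encode the search for a minimum weight triangle. The direction in which setup costs move therefore matters: ND/G/G/C lies on the easy side, while NI/Z/G/C lies on the hard side.

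The lower bounds are conditional, and time-varying capacities are not covered. We have not implemented the algorithm, and its factor $2^{O(\sqrt{\log T})}$ is large for realistic horizons. We leave open whether this factor can be made polylogarithmic, and what the exact exponent of the 18 hard classes is when algebraic algorithms are allowed.

## A Auxiliary propositions

**Proposition 12** *Consider concave piecewise linear functions on $\mathbb R$ whose slopes come from a fixed set of at most $n$ numbers. They can be stored so that a horizontal or vertical translation takes $O(1)$ time and an evaluation takes $O(\log n)$ time. If $\chi-\chi'$ is non-decreasing, then $\min(\chi,\chi')$ can be formed in $O(\log^2n)$ time. No operation changes its operands.*

**Proof** By concavity, each function has at most $n$ pieces. Keep them from left to right in a balanced search tree that supports split and join and stores subtree sizes. Each tree node carries a translation that applies to its whole subtree, and possibly a label $u$ for that subtree. These tags are passed to the children when the node is visited. Nodes are copied rather than overwritten, so older trees remain valid. A translation copies only the root. Evaluating the function, or finding its $i$-th breakpoint, takes one descent.

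To form the minimum, use binary search among the breakpoints of $\chi$ to locate where $\chi-\chi'$ becomes positive. Do the same among the breakpoints of $\chi'$. This takes $O(\log n)$ evaluations and leaves an interval, possibly unbounded, on which both functions are linear. There we find $z^*\in[-\infty,\infty]$ such that $\chi\le\chi'$ to its left and $\chi\ge\chi'$ to its right. Split both trees at $z^*$ and join the left part of $\chi$ to the right part of $\chi'$. If the two pieces at the junction are collinear, merge them and keep the labels of either. Splitting and joining take $O(\log n)$ time. $\square$

**Proposition 13** *Let a sequence of length $n\ge2$ have a partition into $k$ monotone subsequences. Then a partition into $O(k\log n)$ monotone subsequences can be found in $O(kn\log^2n)$ time. Moreover, a partition into at most $2\sqrt n$ monotone subsequences always exists.*

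**Proof** Repeatedly remove a longest monotone subsequence, which takes $O(n\log n)$ time. Each round removes at least a fraction $1/k$ of the remaining terms, so there are $O(k\log n)$ rounds. By Erdős and Szekeres (1935), any $j$ terms contain a monotone subsequence of length at least $\sqrt j$. Since $\sqrt{j-\sqrt j}\le\sqrt j-\frac12$, there are also at most $2\sqrt n$ rounds. $\square$

## B Pseudocode

```
Input: a feasible instance of (P) with c = 1

Compute y and the level sets
f(0) := 0;  f(v) := infinity for v = 1,...,T
Process(0, T)
Return f(T) and recover a plan from the labels

Process(lo, hi)
  If lo = hi then return
  mid := floor((lo + hi)/2)
  Process(lo, mid)
  If the setup costs are non-decreasing
    then V := the candidates, given by (11) and (12)
    else V := {lo+1,...,hi}
  Partition V into chains (proposition 13)
  Build the residue tree and the matrices A
  For each chain and for sigma = 0, 1 do
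    From the leaves to the root: compute S by (9) and lemma 5
    From the root to the leaves: compute H and E by (5), (7), (8)
    At the leaves: apply (10), and lower f(v) for mid < v <= hi
      to the values from (9) and (10) where these are smaller
  End for
  Process(mid + 1, hi)
```
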